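\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Risk-sensitive games on queueing networks]{Risk-sensitive zero-sum games on communicating queueing networks: limit values and their computation without stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum games with the risk-sensitive average cost criterion on networks of $d$ queues. The action sets are finite. The costs and the nearest-neighbour transition probabilities depend on the state only through a finite phase and the set of empty queues. We assume a uniform local communication condition, but neither stability nor small costs. We prove that the normalized finite-horizon values converge, also with a Lipschitz terminal cost on the fluid scale. Their limit, the limit of the Dirichlet eigenvalues, and the value of the infinite-horizon game are each approximated by an explicit finite problem with queue lengths at most $n$, with error $O((\ln n)^{-1/(d+2)})$. For rational data all three numbers are therefore computable. The proof rests on a comparison principle for subsolutions and supersolutions at unrelated scales, which needs no convexity. A tandem queue shows that the three numbers can be distinct.
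\end{abstract}

\maketitle

\section{Introduction}

This paper concerns zero-sum games with the risk-sensitive average cost criterion whose state consists of $d$ queue lengths and a finite phase. Ghosh, Golui, Pal and Pradhan \cite{GGPP} study this criterion on a general countable state space. They solve Dirichlet eigenvalue problems on increasing finite sets, and use a Lyapunov condition to identify the limit with the value. For bounded costs, their condition requires geometric stability under all strategies, at a rate exceeding the largest cost. A queueing game violates it as soon as a station can be overloaded. Three questions then arise. Do the finite-horizon values have a limit? What does the Dirichlet method compute? Can the value be obtained from finite problems with a guaranteed error? We answer these questions for any number of queues, under a local communication condition.

Earlier work on risk-sensitive average games with infinitely many states relies on ergodicity or Lyapunov conditions \cite{BG,BR,GGPP}; see \cite{BB} for a survey. Algorithms are available for finite state spaces \cite{AGGG,CGGZ}. For queueing networks the difficulty is that the dynamics change on every face of the orthant. Without controls, Dupuis and Ellis \cite{DE} proved a large deviation principle under a communication condition, using subadditivity; see also \cite{IR}. With one controller, risk-sensitive fluid limits have been obtained for particular classes of networks \cite{ADS,AGS}. On the negative side, Gamarnik \cite{G} showed that large deviation rates of general random walks in an orthant cannot be computed.

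We consider games with finite action sets and nearest-neighbour moves, whose data depend on the state only through the phase and the set of empty queues. We assume that the maximizer can reach any neighbouring state in bounded time with probability bounded below. The network may be transient and the risk parameter may be any positive number. Theorem~\ref{main} gives the following.
\begin{enumerate}
\item[(i)] The normalized $n$-stage values converge to a number $\rho^F$. More generally, they converge on the fluid scale for every Lipschitz terminal cost.
\item[(ii)] The Dirichlet eigenvalues converge to a number $\rho^D$, which is the limit in (i) for a steeply decreasing terminal cost.
\item[(iii)] The infinite-horizon game has a value $\rho^*$, which is the limit of numbers defined by finite stopping games.
\end{enumerate}
In each case the error is at most $C(\ln n)^{-1/(d+2)}$ with a computable $C$. Thus, for rational data, all three numbers are computable. Without communication the value is not computable, already for two queues. We always have $\rho^D\le\rho^F\le\rho^*$, and both inequalities can be strict. The existence of $\rho^*$ is the soft part of these results. The substance lies in the convergence in (i) and in the error bounds.

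With two players the limiting Hamiltonian is in general neither convex nor concave. In the absence of boundaries this is handled by the theory of monotone schemes \cite{BS,CS,CL}. In an orthant, that route would require effective boundary conditions on faces of every codimension, together with a uniqueness theorem for them. Such results are known for problems of control type on stratified domains \cite{BC}, for oblique derivative conditions at corners \cite{DI}, and for one-dimensional boundaries and junctions \cite{Gu,IM,LS}. We know of none that covers general nonconvex dynamics at a corner. We therefore do not identify a limiting equation. Theorem~\ref{comp} directly compares a discrete subsolution at one scale with a discrete supersolution at any other large scale. Along a face we double the variables, as in \cite{CL}. At a corner we show that an approximate ordering of two rescaled functions improves when both are magnified. A sliding argument, in the spirit of \cite{BN}, and a pigeonhole argument then let us hold one scale in a bounded window while the other descends to meet it.

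Section 2 describes the game and the assumptions. Section 3 proves the comparison principle, and Section 4 the main theorem. Section 5 contains the tandem example, and Section 6 some closing remarks.

\section{The game model}

Fix an integer $d\ge1$ and a finite set $F$ of phases. The game is given by
\[
\{S,\ (U(i),V(i),\,i\in S),\ P(\cdot|i,u,v),\ c(i,u,v)\},\qquad S=\Z_+^d\times F .
\]
Throughout, $|\cdot|$ is the maximum norm. For states $i=(x,f)$ and $j=(x',f')$ we put $|i|=|x|$ and $|i-j|=|x-x'|$. We call $i$ and $j$ \emph{neighbours} if $|i-j|\le1$. We fix $f_0\in F$ and write $o=(0,f_0)$ and $D_n=\{i:|i|\le n\}$.

At time $t$, in state $X_t=i$, players 1 and 2 independently choose actions $u_t$ and $v_t$ from the nonempty finite sets $U(i)$ and $V(i)$. Player 1 pays $c(i,u_t,v_t)\ge0$ to player 2. The next state is a neighbour of $i$, drawn from $P(\cdot|i,u_t,v_t)$. Both players observe the past states and actions. A strategy assigns a mixed action to every history. It is stationary if that mixed action depends only on the current state.

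\medskip\noindent\textbf{Ergodic cost criterion.}
Let $Z_n=\sum_{t=0}^{n-1}c(X_t,u_t,v_t)$. Player 1 minimizes, and player 2 maximizes,
\[
J^{\pi^1,\pi^2}(i)=\limsup_{n\to\infty}\frac1n\ln E_i^{\pi^1,\pi^2}\big[e^{Z_n}\big].
\]
A positive risk parameter is absorbed into $c$. As in \cite{BR}, the exponent contains the realized costs. In \cite{GGPP} it contains their averages over the mixed actions; the two conventions agree if $c$ depends only on the state. The game has a value at $i$ if $\inf_{\pi^1}\sup_{\pi^2}J=\sup_{\pi^2}\inf_{\pi^1}J$. A strategy is $\eps$-optimal if it guarantees the value up to $\eps$, and optimal if this holds with $\eps=0$.

\medskip\noindent\textbf{The Shapley operator.}
For $\chi:S\to\R_+$ and $\varphi:S\to\R$ let
\[
H\chi(i)=\min_{\mu}\max_{\nu}\sum_{u,v}\mu(u)\nu(v)\,e^{c(i,u,v)}\sum_jP(j|i,u,v)\chi(j),
\qquad T\varphi=\ln H(e^\varphi),
\]
where $\mu$ and $\nu$ range over the mixed actions at $i$. This is the value of a matrix game, so the minimum and maximum commute. The operator $T$ is monotone and commutes with the addition of constants. Hence it is nonexpansive in the supremum norm. By backward induction, $T^n\varphi(i)$ is the value of the $n$-stage game with payoff $\ln E_i[e^{Z_n+\varphi(X_n)}]$.

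\begin{assumption}[network structure]\label{A1}
Suppose that $x,x+h\in\Z_+^d$ have the same set of zero coordinates. Then for each $f$ the states $(x,f)$ and $(x+h,f)$ have the same action sets and costs, and
\[
P((x'+h,f')\,|\,(x+h,f),u,v)=P((x',f')\,|\,(x,f),u,v)
\]
for all neighbours $(x',f')$ of $(x,f)$.
\end{assumption}

Thus the game is specified by finitely many numbers, and $\|c\|:=\max c<\infty$.

\begin{assumption}[communication]\label{A2}
There are an integer $M\ge1$ and a number $p_0\in(0,1]$ with the following property. For any neighbours $i,j$, player 2 has a strategy under which the process started at $i$ visits $j$ by time $M$ with probability at least $p_0$, whatever player 1 does.
\end{assumption}

\begin{remark}
(1) Assumption~\ref{A2} is a game version of the communication condition in \cite{DE}. It does not imply recurrence. Both assumptions hold for a uniformized open Jackson network in which the players choose the arrival and service rates from finite sets of positive numbers, provided each station can be reached from outside and has a route to the exit.

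(2) Jumps of size at most $q$, and data depending on the numbers $\min(x_l,q)$, fit Assumption~\ref{A1} if the residues of the queue lengths modulo $q$ are included in the phase.
\end{remark}

\section{Comparison at two scales}

This section uses no probability. Let $m,k\ge0$, $E=\R^m\times\R_+^k$ and $\Lambda=E\cap\Z^{m+k}$. The \emph{walls} of $E$ are the $k$ sets on which one of the last $k$ coordinates vanishes. States are now elements of $\Lambda\times F$, with neighbours defined as before. An inequality holds \emph{on} a set $A\subset E$ if it holds at every state $(x,f)$ with $x\in A$. We write $Q(\xi,r)=\{\zeta\in E:|\zeta-\xi|\le r\}$.

\begin{definition}
A map $\A$ of $\R^{\Lambda\times F}$ into itself is a \emph{scheme} if, whenever $x,x+h\in\Lambda$ lie on the same walls, $f\in F$ and $t\in\R$,
\begin{equation}\label{scheme}
\begin{gathered}
\varphi(x',f')\le\psi(x'+h,f')+t\ \text{ for all neighbours $(x',f')$ of $(x,f)$}\\
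\Longrightarrow\quad \A\varphi(x,f)\le\A\psi(x+h,f)+t .
\end{gathered}
\end{equation}
\end{definition}

Under Assumption~\ref{A1}, $T$ is a scheme with $m=0$ and $k=d$. If $\A$ is a scheme, then so are $\varphi\mapsto\A\varphi+\lambda$, $\varphi\mapsto\A(L\varphi)/L$ for $L>0$, and $\varphi\mapsto-\A(-\varphi)$.

A function $\varphi$ of the state is \emph{$L$-Lipschitz} if $|\varphi(i)-\varphi(j)|\le L$ for all neighbours $i,j$. Then $\varphi(\cdot,f_0)$ has an $L$-Lipschitz extension $\bar\varphi$ to $E$. We fix any such extension and put
\[
\varphi_a(\zeta)=a^{-1}\bar\varphi(a\zeta),\qquad a>0 .
\]
Each $\varphi_a$ is $L$-Lipschitz on $E$.

\begin{thm}\label{comp}
Put $\kappa_k=400^{-k-1}$. There is a constant $C_0\ge1$, computable from $m+k$, with the following property. Let $\A$ be a scheme, let $\varphi,\psi$ be $L$-Lipschitz, let $0<\eta\le L$, and let $Q=Q(\xi,r)$. Suppose that
\begin{equation}\label{hyp}
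\A\varphi\ge\varphi+\eta\ \text{ on }aQ,\qquad \A\psi\le\psi\ \text{ on }bQ,
\end{equation}
where $r\min(a,b)\ge\exp(C_0(L/\eta)^{k+2})$. Then
\begin{equation}\label{concl}
\max_Q(\varphi_a-\psi_b)\ge(\varphi_a-\psi_b)(\xi)+\kappa_k\eta r .
\end{equation}
\end{thm}

No bound on the ratio $a/b$ is assumed. We begin with two elementary lemmas.

\begin{lemma}\label{same}
If $\A\varphi(i)\ge\varphi(i)+\eta$ and $\A\psi(i)\le\psi(i)$, then $i$ has a neighbour $j$ with $(\varphi-\psi)(j)\ge(\varphi-\psi)(i)+\eta$.
\end{lemma}
\begin{proof}
Use \eqref{scheme} with $h=0$ and with $t$ equal to the maximum of $\varphi-\psi$ over the neighbours of $i$.
\end{proof}

\begin{lemma}\label{pigeon}
Let $0<\eps<1$ and $l_0=\lceil4\eps^{-1}\lceil\eps^{-1}\rceil^k\rceil+1$. If $G_1\le G_2\le\cdots$ are $1$-Lipschitz functions from $[0,1]^k$ to $[-2,2]$, then $G_{l+1}\le G_l+2\eps$ for some $1\le l\le l_0$.
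\end{lemma}
\begin{proof}
Take an $\eps/2$-net with $\lceil\eps^{-1}\rceil^k$ points. If the inequality fails for $l$, then $G_{l+1}-G_l>\eps$ at some point of the net. The sum of $G_l$ over the net is nondecreasing in $l$, and its total increase is at most $4\lceil\eps^{-1}\rceil^k$.
\end{proof}

To prove Theorem~\ref{comp} we may take $L=1$. Fix $N\ge1$ and consider only spaces with $m+k\le N$. Let $(\mathrm P_k)$ be the following assertion: for spaces with $k$ walls, \eqref{hyp} implies \eqref{concl} whenever $r\min(a,b)\ge R_k(\eta)$, where $R_k(\eta)=\exp(C\eta^{-k-2})$ and $C\ge1$ is computable from $N$. We prove it by induction on $k$. Replacing $(a,b,\xi)$ by $(ar,br,\xi/r)$, we may always normalize $r$ to $1$.

Note that $(\mathrm P_{k-1})$ also applies in a space with $k$ walls, to any cube that misses one of them. Indeed, suppose the cube misses $\{x_l=0\}$. Let the $l$th coordinate range over the whole line, and extend $\varphi,\psi,\bar\varphi,\bar\psi$ by composing with $x_l\mapsto x_l^+$. Define
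\[
\A'w(x,f)=\A\big(w(\cdot-se_l)\big)(x+se_l,f),
\]
where $s$ is any integer with $x_l+s\ge1$. By \eqref{scheme} this does not depend on $s$. It is a scheme with $k-1$ walls, and it agrees with $\A$ where $x_l\ge1$.

The next lemma treats the corner. It is the main step.

\begin{lemma}\label{corner}
Let $k\ge1$ and assume $(\mathrm P_{k-1})$. There is $C'$, computable from $N$, such that the following holds. If $m=0$, $\xi=0$ and $r\min(a,b)\ge R_k'(\eta):=\exp(C'\eta^{-k-2})$, then \eqref{hyp} implies \eqref{concl} with $\kappa_{k-1}/20$ in place of $\kappa_k$.
\end{lemma}

\begin{proof}
Take $r=1$, so that $Q=[0,1]^k$, and subtract constants so that $\bar\varphi(0)=\bar\psi(0)=0$. We may assume $a\le b$. Otherwise we replace $(\varphi,\psi,a,b)$ by $(-\psi,-\varphi,b,a)$ and $\A$ by $w\mapsto\eta-\A(-w)$. Put
\[
\eps=\kappa_{k-1}\eta/20,\qquad\delta=\eps/6,\qquad\alpha_0=\ln a,\qquad\beta_0=\ln b,
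\]
\[
\Phi_\alpha=\varphi_{e^\alpha},\qquad\Psi_\beta=\psi_{e^\beta},\qquad\Delta(\alpha,\beta)=\max_Q(\Phi_\alpha-\Psi_\beta).
\]
Let $l_0$ be as in Lemma~\ref{pigeon}, $n_0=\lceil(l_0+1)/\eps\rceil$, and $\alpha_*=\alpha_0-n_0-n_0\eps$. Since $n_0=O(\eta^{-k-2})$, we can choose $C'$ so that
\begin{equation}\label{floor}
\delta e^{\alpha_*}\ge R_{k-1}(\eta).
\end{equation}
Suppose, for a contradiction, that $\Delta(\alpha_0,\beta_0)\le\eps$.

\smallskip\noindent\emph{Step 1: magnification improves the ordering.} We claim that for $\alpha\in[\alpha_*,\alpha_0]$ and $\beta\in[\alpha_*,\beta_0]$,
\begin{equation}\label{renew}
\Delta(\alpha,\beta)\le3\eps\quad\Longrightarrow\quad\Delta(\alpha-1,\beta-1)\le\eps .
\end{equation}
Let $W=\Phi_\alpha-\Psi_\beta$. It is $2$-Lipschitz and $W(0)=0$. By \eqref{floor}, $(\mathrm P_{k-1})$ applies to $W$ on every cube in $Q$ that has radius at least $\delta$ and misses a wall. If $1/3\le|z|\le1/2$, then $Q(z,1/4)$ is such a cube, and so $W(z)\le3\eps-5\eps<0$. Hence a maximum point $z$ of $W$ on $[0,1/2]^k$ satisfies $|z|<1/3$. If $|z|>\delta$, then $Q(z,\delta)$ misses a wall and lies in $[0,1/2]^k$, and $(\mathrm P_{k-1})$ contradicts maximality. Therefore $|z|\le\delta$, and $W\le2\delta$ on $[0,1/2]^k$. This gives
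\[
\Delta(\alpha-1,\beta-1)=e\max_{[0,1/e]^k}W\le2e\delta\le\eps .
\]

\smallskip\noindent\emph{Step 2: sliding.} On $Q$ we have $|\Phi_\alpha|\le1$. Differentiating $e^{-\alpha}\bar\varphi(e^\alpha z)$ in $\alpha$ gives $|\Phi_\alpha-\Phi_{\alpha'}|\le2|\alpha-\alpha'|$ on $Q$. We claim that for $0\le n\le n_0$,
\begin{equation}\label{window}
\Delta(\alpha,\beta_0-n)\le\eps\quad\text{for all }\alpha\in[\alpha_0-n-n\eps,\ \alpha_0-n].
\end{equation}
This holds for $n=0$. If it holds for some $n<n_0$, then $\Delta(\alpha,\beta_0-n)\le3\eps$ on the same interval extended downward by $\eps$. Now \eqref{renew} gives \eqref{window} for $n+1$. For $n=n_0$ the interval contains $[\alpha_*,\alpha_*+l_0+1]$.

\smallskip\noindent\emph{Step 3: lowering one scale only.} Let $G_l=\sup\{\Phi_\alpha:\alpha_*\le\alpha\le\alpha_*+l\}$ on $Q$. By Lemma~\ref{pigeon}, fix $1\le l\le l_0$ with $G_{l+1}\le G_l+2\eps$. Suppose that $\beta\in[\alpha_*,\beta_0]$ and
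\begin{equation}\label{envelope}
G_l\le\Psi_\beta+\eps\quad\text{on }Q .
\end{equation}
For $\alpha\in[\alpha_*+1,\alpha_*+l+1]$ we then have $\Phi_\alpha\le G_{l+1}\le\Psi_\beta+3\eps$. By \eqref{renew}, $\Phi_{\alpha-1}\le\Psi_{\beta-1}+\eps$. Thus \eqref{envelope} holds with $\beta-1$ in place of $\beta$.

By \eqref{window}, \eqref{envelope} holds for $\beta=\beta_0-n_0$, and this number is at least $\alpha_*+l$. After finitely many steps it holds for some $\beta\in[\alpha_*,\alpha_*+l]$. For this $\beta$ we have $\Delta(\beta,\beta)\le\eps$.

\smallskip\noindent\emph{Step 4: equal scales.} Apply Lemma~\ref{same} successively $\lfloor e^\beta\rfloor$ times, starting from $(0,f_0)$. We reach a state over $e^\beta Q$ at which $\varphi-\psi\ge\eta\lfloor e^\beta\rfloor$. Changing its phase to $f_0$ lowers $\varphi-\psi$ by at most $2$. By \eqref{floor},
\[
\Delta(\beta,\beta)\ge\eta-3e^{-\beta}\ge\eta-\eps/2>\eps .
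\]
This is the desired contradiction.
\end{proof}

We now reduce the general case to the corner.

\begin{lemma}\label{face}
$(\mathrm P_0)$ holds, and $(\mathrm P_{k-1})$ implies $(\mathrm P_k)$ for $k\ge1$.
\end{lemma}

\begin{proof}
Take $r=1$ and put
\[
\eps=\kappa_k\eta,\qquad\theta=\frac{\eps^2}{2N},\qquad\sigma=\frac{\eps\theta}8,\qquad\delta=\frac{\eps\sigma}6,\qquad n=\min(a,b).
\]
We choose the constant in $R_k$ so that $n\ge R_k(\eta)$ implies $n\eps\delta\ge4N+10$. If $k\ge1$, we also require it to imply $n\delta\ge R_{k-1}(\eta)$ and $n\sigma\ge R_k'(\eta/2)$. Let $W=\varphi_a-\psi_b$, and suppose that $\max_QW<W(\xi)+\eps$.

\smallskip\noindent\emph{Step 1: doubling the free variables.} Write points of $E$ as $(y,z)\in\R^m\times\R_+^k$, and let $\|\cdot\|_2$ be the Euclidean norm. Let $(y_0,y_0',z_0)$ maximize
\[
\Gamma(y,y',z)=\varphi_a(y,z)-\psi_b(y',z)-\eps^{-1}\|y-y'\|_2^2-4\eps|(y,z)-\xi|
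\]
over $(y,z),(y',z)\in Q$, and put $\zeta_0=(y_0,z_0)$. Comparison with $(y_0,y_0,z_0)$ gives $|y_0-y_0'|\le\eps$. Since $t-t^2/\eps\le\eps/4$, we also have
\[
W(\xi)\le\max\Gamma\le W(\xi)+\eps+\eps/4-4\eps|\zeta_0-\xi| .
\]
Hence $|\zeta_0-\xi|<1/3$.

We claim that $|z_0|\le\delta$. Otherwise $k\ge1$ and $Q(\zeta_0,\delta)$ misses a wall. Choose $h\in\Z^m$ with $|h-b(y_0'-y_0)|\le1$. By \eqref{scheme}, the translate $\psi^h(y,z,f)=\psi(y+h,z,f)$ satisfies $\A\psi^h\le\psi^h$ on $bQ(\zeta_0,\delta)$. Apply $(\mathrm P_{k-1})$ to $\varphi$ and $\psi^h$, with the translated extension. It yields $(y,z)\in Q(\zeta_0,\delta)$ such that
\[
\Gamma(y,y+y_0'-y_0,z)\ge\max\Gamma+400\eps\delta-2/b-4\eps\delta>\max\Gamma .
\]
This is impossible, and the claim follows.

\smallskip\noindent\emph{Step 2: a common slope.} Add constants so that $\varphi_a(y_0,0)=\psi_b(y_0',0)=0$. Put $p=2(y_0-y_0')/\eps$, so that $|p|\le2$. Let $|s|,|s'|\le\theta$ and $|z|\le\sigma$. Then $(y_0+s,z)$ and $(y_0'+s',z)$ lie in $Q$, and
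\[
\eps^{-1}\|s-s'\|_2^2\le\eps(|s|+|s'|).
\]
Expanding the square in $\Gamma(y_0+s,y_0'+s',z)\le\max\Gamma$, and using $|z_0|\le\delta$, we obtain
\begin{multline}\label{slope}
\big[\varphi_a(y_0+s,z)-p\cdot s-5\eps|s|\big]-\big[\psi_b(y_0'+s',z)-p\cdot s'+5\eps|s'|\big]\\
\le4\eps|z|+3\delta .
\end{multline}

\smallskip\noindent\emph{Step 3: removing the free variables.} Define $1$-Lipschitz functions on $\Z_+^k\times F$ by
\begin{align*}
\tilde\varphi(z,f)&=\max_{y\in\Z^m,\ |y-ay_0|\le a\theta}\big[\varphi(y,z,f)-p\cdot(y-ay_0)-6\eps|y-ay_0|\big],\\
\tilde\psi(z,f)&=\min_{y\in\Z^m,\ |y-by_0'|\le b\theta}\big[\psi(y,z,f)-p\cdot(y-by_0')+6\eps|y-by_0'|\big].
\end{align*}
Choosing $y$ within distance $1$ of the centre gives
\begin{equation}\label{centre}
\tilde\varphi(z,f)\ge-|z|-2N-3,\qquad\tilde\psi(z,f)\le|z|+2N+3 .
\end{equation}
By \eqref{slope} with $z=0$ and $s'=0$, the bracket in the definition of $\tilde\varphi(z,f)$ is at most
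\[
|z|+1+3a\delta-\eps|y-ay_0| .
\]
So if $|z|\le a\sigma$, a maximizer $y^*$ satisfies
\[
\eps|y^*-ay_0|\le2a\sigma+3a\delta+2N+4\le4a\sigma=\eps a\theta/2 .
\]
As $a\theta\ge2$, every lattice point within distance $1$ of $y^*$ is admissible in the maximum. Therefore each neighbour $(y,z',f')$ of $(y^*,z,f)$ satisfies
\begin{equation}\label{touch}
\varphi(y,z',f')-\varphi(y^*,z,f)\le p\cdot(y-y^*)+\tilde\varphi(z',f')-\tilde\varphi(z,f)+6\eps .
\end{equation}
For a function $w$ on $\Z_+^k\times F$ put $\hat w(y,z,f)=p\cdot y+w(z,f)$, and let
\[
\B w(z,f)=\A\hat w(0,z,f)-6\eps .
\]
This is a scheme on $\Z_+^k\times F$. From \eqref{touch}, \eqref{scheme} and \eqref{hyp} we get the first of the inequalities
\begin{equation}\label{reduced}
\B\tilde\varphi\ge\tilde\varphi+\eta-12\eps\ge\tilde\varphi+\eta/2\ \text{ for }|z|\le a\sigma,\qquad
\B\tilde\psi\le\tilde\psi\ \text{ for }|z|\le b\sigma .
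\end{equation}
The second follows in the same way, starting from \eqref{slope} with $z=0$ and $s=0$.

\smallskip\noindent\emph{Step 4: conclusion.} If $k=0$, then \eqref{reduced} contradicts Lemma~\ref{same} at a phase that maximizes $\tilde\varphi-\tilde\psi$.

Let $k\ge1$ and $z\in[0,\sigma]^k$. Round $az$ and $bz$ to lattice points and use \eqref{slope}. This gives
\[
(\tilde\varphi_a-\tilde\psi_b)(z)\le4\eps\sigma+3\delta+4/n .
\]
By \eqref{centre}, $(\tilde\varphi_a-\tilde\psi_b)(0)\ge-(4N+6)/n$. Hence
\[
\max_{[0,\sigma]^k}(\tilde\varphi_a-\tilde\psi_b)-(\tilde\varphi_a-\tilde\psi_b)(0)\le5\eps\sigma .
\]
But by \eqref{reduced} and Lemma~\ref{corner}, the left side is at least $(\kappa_{k-1}/20)(\eta/2)\sigma=10\eps\sigma$. This is a contradiction.
\end{proof}

Theorem~\ref{comp} follows from Lemma~\ref{face} by induction on $k$.

\section{The limit values and their computation}

We first define the finite problems. Put
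\[
L_0=M(2\|c\|+1)+\ln(1/p_0),\qquad\omega(n)=(\ln n)^{-1/(d+2)} .
\]
For $g:\R_+^d\to\R$ let $g^{(n)}(x,f)=ng(x/n)$.

The map $\chi\mapsto1_{D_n}H\chi$ acts on the nonnegative functions that vanish outside $D_n$. It is continuous, monotone and positively homogeneous. By finite-dimensional Perron--Frobenius theory (\cite[Theorem 3.1]{N}, \cite[Chapter 5]{LN}), it has a largest eigenvalue $e^{\rho_n^D}$ with a nonzero nonnegative eigenvector, and
\begin{equation}\label{CW}
\rho_n^D=\inf\{\lambda:H\chi\le e^\lambda\chi\text{ on }D_n\text{ for some $\chi$ positive on $D_n$ and zero elsewhere}\}.
\end{equation}
These are the Dirichlet eigenvalues of the method in \cite{GGPP}.

For $\lambda\ge0$ define
\[
w_0^\lambda=0,\qquad w_{t+1}^\lambda=\max(0,Tw_t^\lambda-\lambda),\qquad
\rho_n^*=\min\{\lambda\ge0:w_n^\lambda(o)\le\sqrt n\}.
\]
Thus $w_t^\lambda$ is the value of a $t$-stage game with cost $c-\lambda$ in which player 2 may stop. The recursion is a risk-sensitive form of the minimum credit iteration for energy games \cite{BCDGR}. The function $w_t^\lambda$ is continuous and nonincreasing in $\lambda$, and it vanishes for $\lambda\ge\|c\|$. By monotonicity and nonexpansiveness, $0\le w_{t+1}^\lambda-w_t^\lambda\le\|c\|$.

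Below, $C$ denotes constants computable from $d$, $M$, $p_0$ and $\|c\|$, and also from $K$ where $K$ occurs. Here is our main result.

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. The estimates below are valid for all $n\ge C$.
\begin{enumerate}
\item[(i)] For every $K$-Lipschitz function $g$ on $\R_+^d$ there is a Lipschitz function $\mathcal V_g$ on $\R_+^d$ such that
\[
\sup_{(x,f)\in S}\Big|\frac1nT^ng^{(n)}(x,f)-\mathcal V_g(x/n)\Big|\le C\omega(n).
\]
In particular, $n^{-1}T^n0(i)\to\rho^F:=\mathcal V_0(0)$ for every $i$.
\item[(ii)] Let $\rho^D=\mathcal V_g(0)$ for $g(\xi)=-L_0|\xi|$. Then $0\le\rho^D-\rho_n^D\le C\omega(n)$.
\item[(iii)] The game with criterion $J$ has a value $\rho^*$, independent of the initial state, and
\[
|\rho^*-\rho_n^*|\le C\omega(n).
\]
Player 2 has an optimal strategy. Player 1 has a stationary $\eps$-optimal strategy for every $\eps>0$.
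\item[(iv)] We have $\rho^D\le\rho^F\le\rho^*$. There is an algorithm that takes a game with rational data satisfying the two assumptions, and a rational $\eps>0$, and returns these three numbers with error at most $\eps$.
\end{enumerate}
\end{thm}

Both assumptions are in force until the end of the proof. Communication enters only through the next lemma.

\begin{lemma}\label{lip}
\textup{(a)} Let $i,j$ be neighbours and $\lambda\ge0$. Suppose that $T\varphi^{t-1}\le\varphi^t+\lambda$ on $\{i':|i'-i|<M\}$ for $1\le t\le M$. Then
\[
\varphi^M(i)\ge\min_{0\le t\le M}\varphi^t(j)-M\lambda-\ln(1/p_0).
\]
\textup{(b)} Every $w_t^\lambda$ is $L_0$-Lipschitz.

\noindent\textup{(c)} If $g$ is $K$-Lipschitz, then $(t,i)\mapsto T^{t^+}g^{(n)}(i)$ is $L$-Lipschitz on $\Z\times S$ for every $n$, where $L=(2M+1)(\|c\|+K)+\ln(1/p_0)+1$.
\end{lemma}

\begin{proof}
(a) Let player 2 use the strategy from Assumption~\ref{A2}. At time $s<M$, let player 1 use a minimizing mixed action for $T\varphi^{M-s-1}$. As $c\ge0$, the process $\exp(\varphi^{M-s}(X_s)-\lambda s)$, $0\le s\le M$, is a supermartingale. Stopping it at the first visit to $j$ gives the inequality.

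(b) We may assume $\lambda\le\|c\|$. Apply (a) to $\varphi^s=w_{t+s}^\lambda$, and use $0\le w_{s+1}^\lambda-w_s^\lambda\le\|c\|$.

(c) We have $|Tg^{(n)}-g^{(n)}|\le\|c\|+K$. By nonexpansiveness, the same bound holds for any two consecutive iterates. Now apply (a) to $\varphi^s=T^{t+s}g^{(n)}$ with $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(i)}]
We treat time as a free coordinate. The formula $\A w(t,i)=T(w(t-1,\cdot))(i)$ defines a scheme with $m=1$ and $k=d$. Let $\phi^a(t,i)=T^{t^+}g^{(a)}(i)$, and let $L$ be as in Lemma~\ref{lip}(c). Fix an $L$-Lipschitz extension of each $\phi^a$. Put
\[
\eta=4L(2C_0/\ln n)^{1/(d+2)},\qquad r=n^{-1/2},
\]
and take $n$ so large that $\eta\le1$. For integers $a,b\ge n$ let
\[
\varphi(t,i)=\phi^a(t,i)-\eta t-2L(t-a)^+,\qquad\psi=\phi^b ,
\]
and extend $\varphi$ by the same formula. Both functions are $4L$-Lipschitz. For $t\ge1$ they satisfy $\A\varphi\ge\varphi+\eta$ and $\A\psi=\psi$. Also $rn=\exp(C_0(4L/\eta)^{d+2})$.

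Let $W=\varphi_a-\psi_b$, a function of $(\tau,\xi)\in\R\times\R_+^d$. At $\tau=0$, both $\varphi_a$ and $\psi_b$ are within $2L/n$ of $g$. Hence
\begin{equation}\label{initial}
W(\tau,\xi)\le4L/n+2L\min(\tau,1),\qquad\tau\ge0 .
\end{equation}
In particular $s=\sup_{\tau\ge0}W$ is finite. By Theorem~\ref{comp}, $W(\tau,\xi)\le s-\kappa_d\eta r$ whenever $\tau>r$. So $s$ is the supremum over $0\le\tau\le r$, and \eqref{initial} gives $s\le6Lr$. At $\tau=1$ this reads
\[
(\phi^a)_a(1,\xi)-(\phi^b)_b(1,\xi)\le\eta+6Ln^{-1/2}\le C\omega(n).
\]
We may interchange $a$ and $b$. Hence the $L$-Lipschitz functions $(\phi^n)_n(1,\cdot)$ converge uniformly to a function $\mathcal V_g$, with error at most $C\omega(n)$. Finally, $n^{-1}T^ng^{(n)}(x,f)$ differs from $(\phi^n)_n(1,x/n)$ by at most $L/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(ii)}]
Here $g^{(t)}(i)=-L_0|i|$ for every $t$, and we denote this function by $g$ as well. By (i), $T^tg(i)/t\to\rho^D$ for every $i$.

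Scale a Dirichlet eigenvector $\chi$ so that $\chi\le e^g$. Since $H\chi\ge e^{\rho_n^D}\chi$ on $S$, we have $T^tg(i)\ge t\rho_n^D+\ln\chi(i)$ wherever $\chi(i)>0$. Thus $\rho_n^D\le\rho^D\le\|c\|$.

Conversely, let $\rho_n^D<\lambda\le\|c\|+1$. By \eqref{CW} there is a real function $\psi$ with $\psi(o)=L_0$ and $T\psi\le\psi+\lambda$ on $D_{n-1}$. Put $t=n-M$. Apply Lemma~\ref{lip}(a) with all its functions equal to $\psi$, and with $\lambda^+$ in place of $\lambda$. It shows that $\psi(i)\ge\psi(j)-L_0$ for neighbours $i,j\in D_t$. Hence $\psi\ge g$ on $D_t$. By induction, $T^sg\le\psi+s\lambda$ on $D_{t-s}$ for $0\le s\le t$. Therefore $T^tg(o)\le L_0+t\lambda$, and (i) gives
\[
\rho^D\le\lambda+L_0/t+C\omega(t).
\]
Letting $\lambda\downarrow\rho_n^D$ completes the proof.
\end{proof}

We turn to the infinite horizon. Define
\[
\rho^*=\inf\{\lambda\ge0:\sup_tw_t^\lambda(o)<\infty\}\in[0,\|c\|].
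\]

\begin{lemma}\label{value}
For every $\lambda>\rho^*$ there is $w:S\to\R_+$ with $Tw\le w+\lambda$, and player 1 has a stationary strategy that guarantees $J\le\lambda$ at every state. Player 2 has a strategy that guarantees $J\ge\rho^*$ at every state.
\end{lemma}

\begin{proof}
Let $\lambda>\rho^*$. By Lemma~\ref{lip}(b), $w=\lim_tw_t^\lambda$ is finite everywhere. It satisfies $w\ge0$ and $Tw\le w+\lambda$. If player 1 always uses a minimizing mixed action for $Tw$, then
\[
E_i[e^{Z_n}]\le E_i[e^{Z_n+w(X_n)}]\le e^{n\lambda+w(i)} .
\]

For player 2 we may assume $\rho^*>0$, because $J\ge0$. Given $\lambda\ge0$ and $n$, let $\pi(\lambda,n)$ be a strategy that uses a maximizing mixed action for $Tw_{n-s-1}^\lambda$ at each time $s<n$. Let $\tau\le n$ be the first $s$ with $w_{n-s}^\lambda(X_s)=0$. Against every strategy of player 1, the process $\exp(Z_s-\lambda s+w_{n-s}^\lambda(X_s))$, stopped at $\tau$, is a submartingale. Hence
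\begin{equation}\label{series}
\sum_{s\ge0}E_i[e^{Z_s-\lambda s}]\ge E_i[e^{Z_\tau-\lambda\tau}]\ge e^{w_n^\lambda(i)} .
\end{equation}
Choose $\lambda_q\in[0,\rho^*)$ increasing to $\rho^*$, and $n_q$ with $w_{n_q}^{\lambda_q}(o)\ge q$. Let player 2 privately draw $q\ge1$ with probability $2^{-q}$ and then follow $\pi(\lambda_q,n_q)$. By Kuhn's theorem \cite{Au}, a mixture of strategies in a game with perfect recall is equivalent to a single strategy in the sense of Section 2.

Fix $\lambda<\rho^*$ and any strategy of player 1. By \eqref{series} and Lemma~\ref{lip}(b), the series $\sum_sE_i[e^{Z_s-\lambda s}]$ is at least $2^{-q}e^{q-L_0(|i|+1)}$ for all large $q$. It therefore diverges, and the root test gives $J\ge\lambda$.
\end{proof}

The definition of $\rho^*$ involves all horizons. The next proposition replaces it by a finite test.

\begin{proposition}\label{test}
There is $C$ with the following property. Let $0<\eta\le1$, $\lambda\ge0$ and $n_1=\exp(C\eta^{-d-2})$. If $w_n^\lambda(o)\le\sqrt n$ for some $n\ge n_1$, then $w_t^{\lambda+\eta}(o)\le\sqrt{n_1}$ for all $t$.
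\end{proposition}

\begin{proof}
Put
\[
\eta'=\frac\eta{2L_0},\qquad\eps=\frac{\kappa_d\eta'}{20},\qquad\delta=\frac\eps6,\qquad R=\exp\big(C_0(\eta')^{-d-2}\big).
\]
Let $l_0$ be as in Lemma~\ref{pigeon} with $k=d$. Put $b=\eta n/(8L_0)$ and $\beta_*=\ln b-l_0-1$. We choose $C$ so that $n\ge n_1$ implies
\begin{equation}\label{sizes}
e^{\beta_*}\ge\sqrt n\ge\sqrt{n_1}\ge2L_0R/\delta .
\end{equation}
We use the scheme $\A w=(T(L_0w)-\lambda-\eta/2)/L_0$.

\smallskip\noindent\emph{Step 1: a supersolution and a subsolution.} Let
\[
\psi(i)=\frac1{L_0}\min_{0\le s\le n}\Big[w_s^\lambda(i)+\frac\eta2(n-s)\Big].
\]
This function is nonnegative and $1$-Lipschitz, and $L_0\psi(o)\le\sqrt n$. If $|i|\le b$, then
\[
L_0\psi(i)\le\sqrt n+L_0(b+1)\le3L_0b<\eta n/2 .
\]
So the minimum is attained at some $s\ge1$, and
\[
T(L_0\psi)(i)\le Tw_{s-1}^\lambda(i)+\frac\eta2(n-s+1)\le L_0\psi(i)+\lambda+\frac\eta2 .
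\]
Thus $\A\psi\le\psi$ for $|i|\le b$.

Fix $t$ and let $\varphi=w_t^{\lambda+\eta}/L_0$. This function is bounded and $1$-Lipschitz. Since $w_t^{\lambda+\eta}\le w_{t+1}^{\lambda+\eta}$, it satisfies $\A\varphi\ge\varphi+\eta'$ wherever $\varphi>0$. By truncation we may take $\bar\varphi$ bounded and $\bar\psi$ nonnegative. Let $Q=[0,1]^d$, and define $\Phi_\alpha$, $\Psi_\beta$ and $\Delta$ as in the proof of Lemma~\ref{corner}, but without subtracting constants.

\smallskip\noindent\emph{Step 2: magnification improves the ordering.} We claim that the implication \eqref{renew} holds whenever $e^\alpha\ge R/\delta$ and $\beta_*\le\beta\le\ln b$.

Let $W=\Phi_\alpha-\Psi_\beta$, and assume $W\le3\eps$ on $Q$. Suppose that $W(z)>2\delta$ and $Q(z,\delta)\subset Q$. As $\Psi_\beta\ge0$, we have $\Phi_\alpha>\delta\ge e^{-\alpha}$ on $Q(z,\delta)$. So $\varphi>0$ on $e^\alpha Q(z,\delta)$, in every phase. Theorem~\ref{comp} then gives $z'\in Q(z,\delta)$ with $W(z')\ge W(z)+20\eps\delta$.

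If $|z|\le1/e$, this step can be repeated $\lfloor1/(2\delta)\rfloor$ times inside $Q$. It leads to a point where $W>5\eps$, which is impossible. Hence $W\le2\delta$ on $[0,1/e]^d$, and $\Delta(\alpha-1,\beta-1)\le2e\delta\le\eps$.

\smallskip\noindent\emph{Step 3: lowering the scale of $\varphi$.} By \eqref{sizes}, for $\beta\ge\beta_*$ we have $\Psi_\beta(0)\le1$ and $0\le\Psi_\beta\le2$ on $Q$. Let $G_l=\inf\{\Psi_\beta:\beta_*\le\beta\le\beta_*+l\}$. Lemma~\ref{pigeon}, applied to the functions $-G_l$, gives $l\le l_0$ with $G_{l+1}\ge G_l-2\eps$.

Suppose that $e^\alpha\ge R/\delta$ and $\Phi_\alpha\le G_l+\eps$ on $Q$. Then $\Delta(\alpha,\beta)\le3\eps$ for all $\beta\in[\beta_*+1,\beta_*+l+1]$. By Step 2, $\Phi_{\alpha-1}\le G_l+\eps$ on $Q$.

Since $\bar\varphi$ is bounded and $G_l\ge0$, the inequality $\Phi_\alpha\le G_l+\eps$ holds for all large $\alpha$. By downward induction it holds for $\alpha=\ln(R/\delta)$. At the origin it gives $\varphi(o)\le2R/\delta$. Now \eqref{sizes} finishes the proof.
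\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(iii)} and \textup{(iv)}]
Lemma~\ref{value} gives the value and the strategies. Let $\eta$ and $n_1$ be as in Proposition~\ref{test}, and let $n\ge n_1$. That proposition, with $\lambda=\rho_n^*$, gives $\rho^*\le\rho_n^*+\eta$. If $\lambda>\rho^*$, then $w_{n'}^\lambda(o)\le\sqrt{n'}$ for all large $n'$. The proposition then gives $w_n^{\lambda+\eta}(o)\le\sqrt{n_1}\le\sqrt n$, so that $\rho_n^*\le\lambda+\eta$. Hence $|\rho^*-\rho_n^*|\le\eta$. Choosing $\eta$ so that $n_1=n$ proves (iii).

The inequality $\rho^D\le\rho^F$ follows from the monotonicity of $T$. With $\lambda$ and $w$ as in Lemma~\ref{value}, we have $T^n0\le T^nw\le w+n\lambda$. Hence $\rho^F\le\rho^*$.

It remains to describe the algorithm. It first finds $M$ and $p_0$. For a given $M$, the $M$-stage game of reaching a neighbour of $(x,f)$ depends on $x$ only through the numbers $\min(x_l,M)$. So there are finitely many such games. Their values are rational and are found by backward induction. The algorithm increases $M$ until all these values are positive, and takes their minimum as $p_0$. It then computes $C$ and chooses $n\ge C$ with $C\omega(n)\le\eps/2$.

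The numbers $T^n0(o)$, $T^n(-L_0|\cdot|)(o)$ and $w_n^\lambda(o)$ involve only finitely many matrix games, at states of $D_n$. They can be evaluated to any precision. By (i), the first two yield $\rho^F$ and $\rho^D$. Finally, $w_n^{\lambda+s}\le\max(0,w_n^\lambda-s)$ for $s\ge0$. Therefore $\rho_n^*$ can be located to any precision from approximate values of $w_n^\lambda(o)$ on a grid in $[0,\|c\|]$.
\end{proof}

\begin{remark}
The algorithm in (iv) cannot be extended to all games that satisfy Assumption~\ref{A1} alone. The reason is the same as in \cite{G}. A two-counter machine is an uncontrolled deterministic network with $d=2$, whose phases are its instructions. Give cost $1$ to an absorbing halting phase and cost $0$ to the other phases. The value is then $1$ if the machine halts and $0$ otherwise, and halting is undecidable \cite{Mi}.
\end{remark}

\section{Example}

We show that neither the Dirichlet eigenvalues nor the finite-horizon values need converge to the value of the game. Two queues and one controller suffice.

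\begin{example}
Let $S=\Z_+^2$, with a single phase, and give player 2 a single action. Player 1 runs two stations in tandem and has the following actions.
\[
\begin{array}{l|c|c|c}
\text{action}&\text{available}&\text{move}&\text{cost}\\ \hline
\text{admit}&\text{always}&(1,0)&1\text{ if }x_2=0,\quad 2\text{ if }x_2>0\\
\text{transfer}&x_1>0&(-1,1)&0\\
\text{serve}&x_2>0&(0,-1)&2
\end{array}
\]
Let $\gamma=e^{-20}$. With probability $1-\gamma$ the chosen move is made. Otherwise the next state is a uniformly chosen neighbour. Assumption~\ref{A1} holds, and Assumption~\ref{A2} holds with $M=1$ and $p_0=\gamma/9$.
\end{example}

\begin{proposition}
In this example $\rho^D<0.01$, $\ 0.49<\rho^F<0.52$, and $\rho^*>0.99$.
\end{proposition}

\begin{proof}
Let $\psi(x)=-2x_1$. The action ``admit'' shows that $T\psi\le\psi+\gamma e^4$. By \eqref{CW} and Theorem~\ref{main}(ii), $\rho^D\le\gamma e^4$.

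Let $T_0$ be the operator of the noiseless system, with $\gamma=0$. For every $\varphi$ we have $T\varphi\ge T_0\varphi+\ln(1-\gamma)$. If $\varphi$ is $8$-Lipschitz, we also have $T\varphi\le T_0\varphi+\gamma e^{16}$. In the noiseless system any neighbour can be reached in at most four steps, at cost at most $8$. Hence all the functions $T_0^n0$ are $8$-Lipschitz. By induction,
\[
T_0^n0+n\ln(1-\gamma)\le T^n0\le T_0^n0+n\gamma e^{16}.
\]
On a noiseless path from the origin, transfers never outnumber admissions. So $n$ steps cost at least $n/2$. Admitting $\lceil n/2\rceil$ times and then transferring costs $\lceil n/2\rceil$. Thus
\[
\tfrac12+\ln(1-\gamma)\le\rho^F\le\tfrac12+e^{-4}.
\]

Finally let $\lambda>\rho^*$ and $\lambda'=\lambda-\ln(1-\gamma)$. Lemma~\ref{value} gives $w\ge0$ with $T_0w\le w+\lambda'$. Following minimizing actions for $T_0w$, we obtain a noiseless path from the origin with $Z_t\le\lambda't+w(o)$ for all $t$.

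Suppose the second queue is empty infinitely often on this path. At each such time $t$ there have been as many services as transfers, so $Z_t\ge t$. In the opposite case, from some time on every admission and every service costs $2$. After that time, transfers exceed admissions by at most a constant, so $Z_t\ge t-O(1)$. In both cases $\lambda'\ge1$. Hence $\rho^*\ge1+\ln(1-\gamma)$.
\end{proof}

\begin{remark}
A controller who knows the horizon can end with a long second queue that is never served. No single strategy does this well at all horizons. In particular, this game has no uniform value.
\end{remark}

\section{Conclusion}

For risk-sensitive zero-sum games on communicating queueing networks, we have proved that the normalized finite-horizon values converge. We have also shown that their limit, the Dirichlet limit and the long-run value can be computed with explicit error bounds. No stability condition is used. Our bound asks for $\exp(O(\eps^{-d-2}))$ stages to reach accuracy $\eps$, and we do not know whether a polynomial number suffices. We have also left open when player 1 has an exactly optimal strategy, and how to describe $\mathcal V_g$ by a Hamilton--Jacobi equation with boundary conditions.

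\end{document}
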